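# Overlap gaps and heavy-tailed quenched heterogeneities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We multiply the spins of a zero-field Ising spin glass, with interactions of highest order $p\ge3$, by i.i.d. positive weights of finite variance, and we ask whether the overlap gap survives. We measure heterogeneity by $\kappa=\inf_x \mathbb E[w^2\mid w\ge x]/x^2$. For the pure $p$-spin model with Pareto weights, the gap at the origin in the minimizers of the Parisi functional closes when $\kappa$ crosses $p$. Our main result holds for every such interaction and every weight distribution with $\kappa\ge 3\cdot10^5p$. The minimizers are then supported on an interval at every positive temperature, and near-ground states can be found with high probability in time linear in the number of couplings.

## 1. Introduction

The geometry of the low-lying states of a mean-field spin glass is closely tied to the difficulty of finding them. In the zero-field Sherrington–Kirkpatrick (SK) model the support of the Parisi measure is an interval [1, 2, 3], and an algorithm can descend the tree of states to the ground state energy [4, 5, 6]. In the pure $p$-spin Ising model with $p\ge3$ the origin is an isolated point of the support [7]. For even $p\ge4$ a gap is also present in the overlaps of near-ground states [8], and it obstructs message passing [9].

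Barucca, Parisi and Rizzo [10] proposed to test the structural stability of spin glass solutions with the heterogeneity transformation $S_i\to w_iS_i$. For the SK model their replica analysis gives a phase diagram of the usual form, with stronger temperature chaos. They suggested applying the transformation to other models. Here we ask whether the overlap gap is stable under it. Can a $p$-spin glass be made easy to optimize just by giving its spins different sizes?

We show that it can, with weights of finite variance. We work in zero field, with interactions of highest order $p\ge3$, and with the index $\kappa$ defined in (2). A *Parisi measure* will mean a minimizer of the weighted Parisi functional (4).

* If $\kappa>p$, the support of every Parisi measure accumulates at the origin, at all temperatures. For the pure model with Pareto weights and $\kappa<p$, the origin is isolated (Theorem 1).
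* If $\kappa\ge3\cdot10^5p$, the support is an interval at all positive temperatures (Theorem 2).
* Under the latter condition, message passing reaches the ground state energy to any fixed accuracy. It also produces pairs of near-ground states with any prescribed weighted overlap in $[0,1]$ (Theorem 3).

For Ising spins with broken replica symmetry, the proofs of interval support known to us concern the SK model [1, 2, 3] and mixtures close to the critical SK model [11]. Theorems 2 and 3 require no closeness to SK, and the two-spin term may be absent. Algorithmic thresholds with finitely many species have been determined for spherical spins [12]. Theorem 1 has relatives in diluted systems. Broad degree distributions can send the two-spin transition temperature to infinity [13], and our critical exponent corresponds to the one found for power-law random SAT in [14].

Our proof of Theorem 2 starts from the shape inequalities and the covariance identity in Lopatto's preprint [1]. Convexity on a plateau of the order parameter, of which we need an explicit form, was obtained in [3] and [11, Section 9]. Those results hold for the homogeneous $p$-spin model too, so they cannot by themselves exclude a gap. The new step is an estimate across the weights. It shows that a gap forces a substantial part of the overlap to be carried by weights of comparable size. The algorithm adapts that of [5, 6].

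We first define the model and study small overlaps. We then exclude gaps everywhere and deduce the statements about ground states. Three computations are deferred to the Appendix.

## 2. Heterogeneity transformation

Fix $\xi(q)=\sum_{k=2}^pc_k^2q^k$ with $p\ge3$ and $c_p\ne0$. For $x\in\mathbb R^N$ let

$$H_N(x)=\sum_{k=2}^p\frac{c_k}{N^{(k-1)/2}}\sum_{i_1,\dots,i_k=1}^NJ_{i_1\dots i_k}\,x_{i_1}\cdots x_{i_k},\tag{1}$$

with independent standard Gaussian couplings. The weights $w_i>0$ are i.i.d. and independent of the couplings. A bar denotes the average over one weight, and we normalize $\overline{w^2}=1$.

The weighted Hamiltonian is $H_N(wS)$, where $S\in\{-1,1\}^N$ and $(wS)_i=w_iS_i$. We choose signs so that ground states are maximizers. Given the weights, the covariance is $N\xi(R)$, where

$$R(S,S')=\frac1N\sum_iw_i^2S_iS_i'$$

is the weighted overlap of [10]. Since $\max_iw_i^2/N\to0$, no single spin carries a finite part of $R$.

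The heterogeneity index is

$$\kappa=\inf_{x>0,\ \mathbb P(w\ge x)>0}\ \frac{\overline{w^2\,1_{w\ge x}}}{x^2\,\mathbb P(w\ge x)}.\tag{2}$$

It equals $1$ for bounded weights. For Pareto weights, $\mathbb P(w\ge x)=(x/x_0)^{-\alpha}$ for $x\ge x_0$ with $\alpha>2$, it equals $\alpha/(\alpha-2)$. So it is arbitrarily large when $\alpha$ is close to $2$, and $\kappa=p$ corresponds to

$$\alpha_c=\frac{2p}{p-1}.$$

As observed in [10], $\beta w_i$ acts as a local inverse temperature, so heavy spins freeze first. A large $\kappa$ means that the spins of any given size contribute little to $R$ compared with the heavier ones.

## 3. Weighted $p$-spin model

### 3.1 Parisi functional

We use $t=\xi'(q)\in[0,\tau]$ as variable, where $\tau=\xi'(1)$. The inverse function $q=\psi(t)$ is strictly concave. For $\beta\in(0,\infty)$ and a probability measure $\mu$ on $[0,\tau]$, put $\gamma(t)=\beta\mu([0,t])$. Let $\phi_w$ solve

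$$\partial_t\phi_w+\tfrac12\left(\partial_x^2\phi_w+w\gamma(t)(\partial_x\phi_w)^2\right)=0,\qquad\phi_w(\tau,x)=\frac{\log2\cosh(\beta wx)}{\beta w}.\tag{3}$$

The $p$-spin analogue of the functional of [10] is

$$\mathcal P_\beta(\mu)=\overline{w\,\phi_w(0,0)}-\frac12\int_0^\tau\gamma\psi\,dt.\tag{4}$$

Guerra's interpolation [A1] shows that for each $\varepsilon>0$, with probability tending to one,

$$\frac1N\max_SH_N(wS)\le e_*+\varepsilon,\qquad e_*:=\inf_\beta\inf_\mu\mathcal P_\beta(\mu).\tag{5}$$

Write $b=\beta w$ and $m=m(t)=w\gamma(t)$. The function $b\phi_w(\tau s,x/b)-\log2$ solves the SK Parisi equation at inverse temperature $b\sqrt\tau$. Facts that hold for that equation with an arbitrary measure therefore apply to each weight. We recall the standard ones [7, 15, 16], [1, Section 2].

The function $\phi_w$ is even in $x$. Its $x$-derivatives are bounded and depend continuously on $\mu$. The magnetization $u=\partial_x\phi_w$ increases from $-1$ to $1$, and $C=\partial_x^2\phi_w$ satisfies $0<C\le b$. Along the diffusion

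$$dX_t=m\,u(t,X_t)\,dt+dB_t,\qquad X_0=0,$$

one has $du=C\,dB$. Set

$$\Gamma_w(t)=\mathbb E\,u(t,X_t)^2,\qquad G_w(t)=\Gamma_w'(t)=\mathbb E\,C(t,X_t)^2,\qquad\Gamma=\overline{w^2\Gamma_w}.$$

The first variation of $\phi_w(0,0)$ is $\frac w2\int\Gamma_w\,\delta\gamma\,dt$.

Since $\Gamma_w\le1$ and $\overline{w^2}=1$, the function $\Gamma$ is continuous, $\mathcal P_\beta$ is weakly continuous, and its first variation is $\frac12\int(\Gamma-\psi)\,\delta\gamma\,dt$. In particular minimizers exist. From now on $\mu$ is any one of them, and $t_*=\max\operatorname{supp}\mu$. Perturbing $\mu$ towards Dirac masses gives

$$\operatorname{supp}\mu\subset\operatorname{argmin}\mathcal G,\qquad\mathcal G(s)=\int_s^\tau(\Gamma-\psi)\,dt.\tag{6}$$

We have $\Gamma(\tau)<1=\psi(\tau)$, so $t_*<\tau$. Also $\Gamma(0)=\psi(0)=0$. Hence $\Gamma=\psi$ on the support.

The origin belongs to the support. Indeed, suppose that its smallest point is $s>0$. On $[0,s]$ the process $C(t,X_t)$ is a martingale, so $\Gamma$ is convex. Then $\Gamma<\psi$ on $(0,s)$ and $\mathcal G(0)<\mathcal G(s)$, contrary to (6).

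### 3.2 Freezing of a single spin

Fix $w$ and a time $t>0$ with $m>0$. Write the density of $X_t$ as $e^{m\phi_w-V}$, and define

$$z=-\frac{C_x}{2C},\qquad a=mC,\qquad Q=z_x-a,\qquad h=z^2+a-2Q.$$

We use Propositions 3.1 and 4.1 of Lopatto [1], which hold for an arbitrary measure. In our units they give, for $x\ge0$,

$$mu\le z\le b,\qquad0\le Q\le b^2,\qquad h_x\ge0,\qquad V_{xx}\ge\frac1t,\qquad V_{xxx}\le0.\tag{7}$$

We also need an upper bound on $V_x$ (compare [2, Lemma 3.6]). By the formulas of Girsanov and Itô, the law of $X$ on $[0,t]$ has density

$$\exp\Big(m(t)\phi_w(t,B_t)-\int_{[0,t]}\phi_w(s,B_s)\,dm(s)\Big)$$

with respect to Wiener measure, where $m(0-)=0$. If $\tilde B$ is a Brownian bridge from $0$ to $0$ on $[0,t]$, it follows that

$$e^{-V(x)}=\frac{e^{-x^2/2t}}{\sqrt{2\pi t}}\ \mathbb E\exp\Big(-\int_{[0,t]}\phi_w\big(s,\tilde B_s+\tfrac stx\big)\,dm(s)\Big).$$

Thus $V$ is smooth and even, $V_{xx}$ is bounded, and

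$$|V_x-x/t|\le m.\tag{8}$$

For $x\ge0$, (7) gives $(C+mu^2)_x=-2C(z-mu)\le0$ and $C=\int_x^\infty2zC\le2b(1-u)$. Therefore, for all $x$,

$$m(1-u^2)\le C\le2b(1-u^2).\tag{9}$$

The drift of $\sqrt{1-u^2}$ along $X$ is $-\frac12C^2(1-u^2)^{-3/2}\le-\frac12m^2\sqrt{1-u^2}$. Since $\gamma$ is nondecreasing,

$$1-\Gamma_w(t)\le e^{-w^2\gamma(s)^2(t-s)/2}\qquad(0\le s\le t\le\tau).\tag{10}$$

Take $s=t_*$, so that $\gamma(s)=\beta$, and use $\mathcal G(t_*)\le\mathcal G(\tau)=0$. We obtain

$$\int_{t_*}^\tau(1-\psi)\,dt\le\int_{t_*}^\tau(1-\Gamma)\,dt\le\frac2{\beta^2}.\tag{11}$$

In particular $t_*\to\tau$ as $\beta\to\infty$. Finally, heavier spins are more frozen [A2]:

$$\Gamma_w(t)\ \text{is nondecreasing in }w.\tag{12}$$

### 3.3 Phase diagram at small overlap

Suppose first that $\kappa>p$. Let

$$I(x)=\overline{(w^2-x^2)_+}=\int_x^\infty2s\,\mathbb P(w\ge s)\,ds.$$

By (2), $I(x)\ge(\kappa-1)x^2\,\mathbb P(w\ge x)$. Hence $x^{2/(\kappa-1)}I(x)$ is nondecreasing, and it is positive. If $\gamma(0)>0$, then (10) gives, for small $t$,

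$$\Gamma(t)\ge(1-e^{-1/2})\,I\Big(\frac1{\gamma(0)\sqrt t}\Big)\ge c\,t^{1/(\kappa-1)},\qquad c>0.$$

But $\psi(t)=O(t^{1/(p-1)})$. So $\Gamma>\psi$ to the right of the origin, and $0$ does not minimize $\mathcal G$. This contradicts (6), and we conclude that $\mu(\{0\})=0$.

Suppose instead that $\xi(q)=q^p$ and $\mathbb P(w\ge x)=o(x^{-\alpha_c})$. Since $\Gamma_w(t)\le\min(1,b^2t)$, we have $\Gamma(t)\le F(\beta^2t)$, where

$$F(s)=\overline{\min(w^2,sw^4)}=\int_0^{s^{-1/2}}4sx^3\,\mathbb P(w\ge x)\,dx+\int_{s^{-1/2}}^\infty2x\,\mathbb P(w\ge x)\,dx.$$

As $2<\alpha_c<4$, this is $o(s^{1/(p-1)})$ for $s\to0$. On the other hand $\psi(t)=(t/p)^{1/(p-1)}$. Thus $\Gamma<\psi$ for small $t>0$, and on all of $(0,\tau]$ when $\beta$ is small. Together with (11), this proves the following.

**Theorem 1.** *Let $\mu$ minimize $\mathcal P_\beta$.*

1. *If $\kappa>p$, then for every $\beta>0$ the origin carries no atom and is an accumulation point of $\operatorname{supp}\mu$.*
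2. *If $\xi(q)=q^p$ and $x^{2p/(p-1)}\mathbb P(w\ge x)\to0$, then the origin is an isolated point of $\operatorname{supp}\mu$ for every $\beta>0$. Moreover $\mu=\delta_0$ for small $\beta$, and the support is disconnected for large $\beta$.*

For the pure model with Pareto weights, the two cases are $\alpha<\alpha_c$ and $\alpha>\alpha_c$.

## 4. Absence of gaps

### 4.1 Curvature on a plateau

Consider an open interval on which $\gamma$ is a positive constant. Fix a weight, write $G=G_w$, and introduce the average

$$\langle g\rangle=\frac{\mathbb E[C(t,X_t)^2g(X_t)]}{G}.$$

Along $X$ we have $dC=-mC^2dt+C_x\,dB$ and $dC_x=-3mCC_x\,dt+C_{xx}\,dB$. Hence

$$G'=\mathbb E[C_x^2-2mC^3],\qquad G''=\mathbb E[C_{xx}^2-12mCC_x^2+6m^2C^4].$$

Equivalently,

$$f:=\frac{G'}{2G}=\langle2z^2-a\rangle,\qquad\frac{G''}G=\big\langle4(z_x-2z^2)^2-48az^2+6a^2\big\rangle.\tag{13}$$

By (7), (9) and (10), the quantities $G_w,G_w',G_w''$ are bounded uniformly in $w$ on compact subsets of the interval. So $\Gamma$ is $C^3$ there, and its derivatives may be taken under the bar.

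The measure $\langle\cdot\rangle$ has Gaussian tails. For $g$ and $g_x$ of polynomial growth, integration by parts gives

$$\langle g_x\rangle=\langle g\sigma\rangle,\qquad\sigma=V_x-mu+4z.\tag{14}$$

The function $\sigma$ is odd. By (7) and (8),

$$\frac xt+3z\le\sigma\le\frac xt+m+4z\qquad(x\ge0).\tag{15}$$

In [A3] we prove that

$$\frac{G''}G\ge\frac23\langle Q\rangle^2+2f\langle Q\rangle+4f^2\ge0.\tag{16}$$

**Lemma.** *Let $A=A_w=\langle a\rangle$. If $G'<0$, then*

$$A|G'|\le6G'',\qquad|G'|\le\frac{2A^3}{m^2},\qquad A^2\le m^2\,\Gamma_w\,\big(t^{-1/2}+4.1\sqrt A\big)^2.\tag{17}$$

*Proof.* Here $2\langle z^2\rangle=A-|f|$. By (14) and (15),

$$A+\langle Q\rangle=\langle z_x\rangle=\langle z\sigma\rangle\ge3\langle z^2\rangle,$$

so $A\le2\langle Q\rangle+3|f|$. With (16), this yields

$$\frac{6G''-A|G'|}G\ge4\langle Q\rangle^2-16|f|\langle Q\rangle+18f^2\ge0.$$

Next, $\mathbb EC^3\ge G^{3/2}$ gives $G\le\langle C\rangle^2=A^2/m^2$. Since $|f|\le A$, the second inequality follows.

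For the third, (14) gives

$$A/m=\langle u_x\rangle=\langle u\sigma\rangle\le\langle u^2\rangle^{1/2}\langle\sigma^2\rangle^{1/2}.$$

As $u^2$ increases and $C^2$ decreases with $|x|$, we have $\langle u^2\rangle\le\Gamma_w$. From $1=\langle x\sigma\rangle$ and (15) we get $\langle x^2\rangle\le t$. Also $\langle z^2\rangle\le A/2$. Finally, (7) and (9) give $m^2\le z^2+a$, so $m^2\le3A/2$. The upper bound in (15) now gives

$$\langle\sigma^2\rangle^{1/2}\le t^{-1/2}+\big(\sqrt{3/2}+2\sqrt2\big)\sqrt A\le t^{-1/2}+4.1\sqrt A.\qquad\square$$

### 4.2 A gap bounds the heterogeneity

Suppose that $t_-<t_+$ belong to $\operatorname{supp}\mu$ and that $\mu((t_-,t_+))=0$. Since the origin is in the support, $\gamma$ is a positive constant on $(t_-,t_+)$. We show that this forces $\kappa<3\cdot10^5p$.

**Choice of a point in the gap.** We claim that $\Gamma'/\psi'$ has a local maximum at some $t\in(t_-,t_+)$, with value $r\ge1$, such that $\Gamma(t)\le r\psi(t)$.

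Put $D=\Gamma-\psi$. If $D$ vanishes on the gap, any point will do. Otherwise (6) shows that $\mathcal G$ attains its maximum over $[t_-,t_+]$ at an interior point $s$, and

$$D(t_-)=D(s)=D(t_+)=0,\qquad\int_{t_-}^sD<0<\int_s^{t_+}D.$$

Let $s_-$ minimize $D$ on $[t_-,s]$, and let $s_+$ maximize $D$ on $[s,t_+]$. Then $D(s_-)<0<D(s_+)$ and $D'(s_\pm)=0$. So $\Gamma'/\psi'$ equals $1$ at $s_\pm$, and its maximum $r>1$ over $[s_-,s_+]$ is attained at an interior point $t$. Moreover

$$\Gamma(t)\le\psi(s_-)+r\big(\psi(t)-\psi(s_-)\big)\le r\psi(t),$$

which proves the claim.

All quantities below are evaluated at this $t$, or at $q=\psi(t)$. Let

$$\lambda=-\frac{\psi''}{\psi'}=\frac{\xi'''}{(\xi'')^2}>0.$$

We have $\psi'=1/\xi''$ and $\psi'''=3\lambda^2\psi'-\xi''''/(\xi'')^4\le3\lambda^2\psi'$. The function $\Gamma'-r\psi'$ has a local maximum at $t$, with value zero. Therefore

$$\Gamma''=-\lambda\Gamma',\qquad\Gamma'''\le3\lambda^2\Gamma',\qquad\frac\Gamma{\Gamma'}\le q\xi''\le p\min\Big(t,\frac1\lambda\Big).\tag{18}$$

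The last inequality uses $q\xi''\le p\xi'$ and $q\xi'''\le p\xi''$.

**The weights responsible for the gap.** The first relation in (18) implies

$$\lambda\Gamma'\le\overline{w^2|G_w'|\,1_{G_w'<0}}.$$

Recall that $G_w''\ge0$ for every $w$. By the first inequality in (17), the weights with $A_w>36\lambda$ contribute at most $\Gamma'''/(6\lambda)\le\lambda\Gamma'/2$ to the right side. The remaining weights form the set

$$\mathcal L=\{w:\ G_w'<0,\ A_w\le36\lambda\}.$$

Since $m=w\gamma$, the second inequality in (17) gives

$$\frac{\lambda\Gamma'}2\le\frac2{\gamma^2}\,\overline{A_w^3\,1_{\mathcal L}}.\tag{19}$$

**These weights are rare.** Put $\Sigma=(t^{-1/2}+24.6\sqrt\lambda)^2$ and let $v\in\mathcal L$. Using in turn (12), (2) and the third inequality in (17), we find

$$\Gamma\ge\Gamma_v\,\overline{w^21_{w\ge v}}\ge\kappa\,v^2\Gamma_v\,\mathbb P(w\ge v)\ge\frac{\kappa A_v^2}{\gamma^2\Sigma}\,\mathbb P(w\ge v).$$

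For any $\eta>0$, the set of $v$ with $\mathbb P(w\ge v)\le\eta$ has probability at most $\eta$. Hence, for $s>0$,

$$\mathbb P(w\in\mathcal L,\ A_w\ge s)\le\frac{\gamma^2\Sigma\,\Gamma}{\kappa s^2}.$$

Multiplying by $3s^2$ and integrating over $(0,36\lambda)$ gives $\overline{A_w^31_{\mathcal L}}\le108\,\lambda\gamma^2\Sigma\,\Gamma/\kappa$. We insert this in (19) and use the last relation in (18):

$$\kappa\le432\,\Sigma\,\frac\Gamma{\Gamma'}\le432\,(25.6)^2\,p<3\cdot10^5p.$$

So no gap exists when $\kappa\ge3\cdot10^5p$. Theorem 1 shows that the support is then not a single point.

**Theorem 2.** *Let $\xi$ and the weights be as in Section 2, with $\kappa\ge3\cdot10^5p$. For every $\beta\in(0,\infty)$, every minimizer of $\mathcal P_\beta$ has support $[0,t_*]$ with $0<t_*<\tau$. In particular $\Gamma=\psi$ on $[0,t_*]$.*

## 5. Ground states

We now return to the random Hamiltonian. Theorem 2 will supply a message-passing algorithm that attains the upper bound (5).

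### 5.1 The message-passing approach

We recall the state evolution theorem of El Alaoui, Montanari and Sellke [6, Proposition 3.1]. Let $f_k:\mathbb R^{k+1}\to\mathbb R$ be Lipschitz functions. Let $z^0\in\mathbb R^N$ be independent of $H_N$, with i.i.d. coordinates distributed as a square-integrable variable $Z^0$. Define centered jointly Gaussian variables $Z^1,Z^2,\dots$, independent of $Z^0$, by

$$\mathbb E[Z^{j+1}Z^{k+1}]=\xi'(\mathbb E[f_jf_k]),\qquad f_k=f_k(Z^0,\dots,Z^k).$$

Applying $f_k$ coordinatewise, iterate

$$x^k=f_k(z^0,\dots,z^k),\qquad z^{k+1}=\nabla H_N(x^k)-\sum_{j=1}^k\xi''(\mathbb E[f_kf_{j-1}])\,\mathbb E[\partial_jf_k]\,x^{j-1}.\tag{20}$$

Then empirical averages of pseudo-Lipschitz functions of $(z_i^0,\dots,z_i^k)$ converge in probability to their expectations at $(Z^0,\dots,Z^k)$. This class includes products of two Lipschitz functions. We take $z^0=(w_i)_{i\le N}$.

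We also use the fact that a standard Gaussian tensor of fixed order has injective norm $O(\sqrt N)$. With probability tending to one, it gives the operator norm bounds

$$\|\nabla H_N(x)\|\le c\sqrt N,\qquad\|\nabla^3H_N(x)\|\le c/\sqrt N\qquad(\|x\|\le2\sqrt N),\tag{21}$$

where $c$ depends only on $\xi$.

### 5.2 Optimization in the weighted model

Assume $\kappa\ge3\cdot10^5p$. In this subsection $\mathbb E$ includes the average over $w$, which is independent of $B$ and known at time zero.

**The energy of the optimal martingale.** Put $M_t=w\,u(t,X_t)$, $M=M_{t_*}$ and $q_*=\psi(t_*)$. By Theorem 2, $\mathbb EM_t^2=\psi(t)$ on $[0,t_*]$. Itô's formula and $dX=\gamma M_t\,dt+dB$ give

$$\mathbb E[w\phi_w(t_*,X_{t_*})]=\overline{w\phi_w(0,0)}+\frac12\int_0^{t_*}\gamma\psi\,dt,\qquad\mathbb E[MX_{t_*}]=\mathbb E[MB_{t_*}]+\int_0^{t_*}\gamma\psi\,dt.$$

Since $\gamma=\beta$ on $[t_*,\tau]$,

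$$w\phi_w(t_*,x)=\beta^{-1}\log2\cosh(\beta wx)+\tfrac12\beta w^2(\tau-t_*).$$

Using $\log2\cosh y\le y\tanh y+\log2$ and then (11), we obtain

$$e_*\le\mathcal P_\beta(\mu)\le\mathbb E[MB_{t_*}]+\frac{\log2}\beta+\frac\beta2\int_{t_*}^\tau(1-\psi)\,dt\le\mathbb E[MB_{t_*}]+\frac2\beta.\tag{22}$$

**Discretization.** Let $L$ be a power of two, $\delta=q_*/L$ and $t_k=\xi'(k\delta)$. The increments $D_k=M_{t_k}-M_{t_{k-1}}$, $1\le k\le L$, have variance exactly $\delta$. Let $\mathcal F_k$ be generated by $w,B_{t_1},\dots,B_{t_k}$. The variables $D_k-\mathbb E[D_k|\mathcal F_k]$ are orthogonal. Their sum is $M-\mathbb E[M|\mathcal F_L]$, which tends to zero in $L^2$ as $L\to\infty$.

Approximate $\mathbb E[D_k|\mathcal F_k]$ in $L^2$ by a bounded Lipschitz function, subtract its conditional mean given $\mathcal F_{k-1}$, and rescale to variance $\delta$. The centered approximation can be chosen nonzero, and rescaling at most doubles its distance from $D_k$. This produces $\Delta_k=g_k(w,B_{t_1},\dots,B_{t_k})$, with $g_k$ bounded and Lipschitz, such that

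$$\mathbb E[\Delta_k|\mathcal F_{k-1}]=0,\qquad\mathbb E\Delta_k^2=\delta,\qquad\mathbb E\Big(M-\sum_{k=1}^L\Delta_k\Big)^2=\sum_{k=1}^L\mathbb E(D_k-\Delta_k)^2\to0.\tag{23}$$

Run (20) with $f_0=\sqrt\delta$ and $f_k=f_{k-1}+g_k$. By induction, $\mathbb E[f_jf_k]=(j+1)\delta$ for $j\le k$, and $(Z^k)_{k\ge1}$ has the law of $(B_{t_k})_{k\ge1}$.

By (20) and (23), the scalar product of $(x^k-x^{k-1})/N$ with either $\nabla H_N(x^{k-1})$ or $\nabla H_N(x^k)$ tends to

$$\mathbb E[B_{t_k}\Delta_k]=\mathbb E[B_{t_*}\Delta_k].$$

Apply the trapezoidal rule on each segment $[x^{k-1},x^k]$. By (21), each error is $O(N\delta^{3/2})$. Also $H_N(x^0)/N\to0$, since $x^0$ is independent of the couplings. Thus, with probability tending to one,

$$\frac1NH_N(x^L)=\mathbb E\Big[B_{t_*}\sum_k\Delta_k\Big]+O(\sqrt\delta).\tag{24}$$

**Rounding.** Put $S_i=\operatorname{sign}x_i^L$, breaking ties arbitrarily. Since $|M|\le w$, we have $\mathbb E(w-|M|)^2\le1-q_*$. Hence

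$$\frac{\|wS-x^L\|}{\sqrt N}\to\big\|w-|f_L|\big\|_{L^2}\le\sqrt{1-q_*}+\|f_L-M\|_{L^2}.\tag{25}$$

By (11), $q_*\to1$ as $\beta\to\infty$. Given $\varepsilon>0$, choose first $\beta$ and then $L$ large. Relations (21)–(25) give $H_N(wS)/N\ge e_*-\varepsilon$ with probability tending to one.

**Prescribing the overlap.** The weight is not constant, so there is a bounded Lipschitz function $e(w)$ with $\overline e=0$ and $\overline{e^2}=1$. Make a second run with the same $g_k$, starting from

$$\tilde f_0=\sqrt\delta\,\big(\cos\vartheta+e(w)\sin\vartheta\big).$$

The estimates above hold for this run, uniformly in $\vartheta$. Interleaving the two runs gives a single iteration of the form (20), whose limiting covariances are continuous in $\vartheta$.

At $\vartheta=0$ the runs coincide, and $\mathbb E[f_L\tilde f_L]=q_*+\delta$. At $\vartheta=\pi/2$ we have $\mathbb E[f_0\tilde f_0]=0$. Since $\mathbb E[f_k|w]=f_0$ and $\mathbb E[\tilde f_k|w]=\tilde f_0$, induction shows that the two Gaussian sequences are independent and that $\mathbb E[f_j\tilde f_k]=0$ for all $j,k$. So $\mathbb E[f_L\tilde f_L]$ takes every value in $[0,q_*]$ as $\vartheta$ varies. By (25), rounding changes the overlap by an arbitrarily small amount.

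Together with (5), this proves our main result.

**Theorem 3.** *Let $\xi$ and the weights be as in Section 2, with $\kappa\ge3\cdot10^5p$. Then*

$$\frac1N\max_SH_N(wS)\to e_*\quad\text{in probability.}$$

*For every $\varepsilon>0$ and $q\in[0,1]$ there is an algorithm that, given the couplings and the weights, returns $S,S'\in\{-1,1\}^N$ such that, with probability tending to one,*

$$\frac{H_N(wS)}N\ge e_*-\varepsilon,\qquad\frac{H_N(wS')}N\ge e_*-\varepsilon,\qquad|R(S,S')-q|\le\varepsilon.$$

*It uses $O(N^p)$ arithmetic operations and $O(N)$ evaluations of fixed functions. These functions and the implied constants depend only on $\xi$, the weight distribution, $\varepsilon$ and $q$.*

## 6. Conclusions

The overlap gap is not structurally stable under the heterogeneity transformation. For every zero-field Ising model of order $p\ge3$, suitable weights of finite variance remove it and put near-ground states within reach of message passing. Replica symmetry is then broken at every temperature. By Theorem 1, the condition on $\kappa$ in Theorem 2 has the optimal order in $p$.

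We have not optimized the constant $3\cdot10^5$, and we do not decide whether the support is connected for $p\le\kappa<3\cdot10^5p$. Theorems 1 and 2 concern the functional (4). We neither prove nor use its equality with the free energy at positive temperature, and we claim no algorithmic lower bound for light tails. Theorem 3 concerns the Hamiltonian itself, in the limit $N\to\infty$. A natural next step is to look for the same effect in the weighted XOR-SAT problem mentioned in [10].

## Appendix

### A1. Guerra's bound

We check that the usual interpolation [17], [18, Chapter 3] applies with weights. By continuity it is enough to treat finitely supported measures with atoms at $0$ and $\tau$. Condition on the weights, and put $r_N=N^{-1}\sum_iw_i^2$, so that $r_N\to1$ almost surely.

Let $(v_\omega)$ be the Ruelle cascade of $\mu$, with overlaps $q_{\omega\omega'}\in\psi(\operatorname{supp}\mu)$ and $q_{\omega\omega}=1$. Take independent Gaussian fields $B_i(\omega)$ and $Y(\omega)$, with respective covariances $\xi'(q)$ and $q\xi'(q)-\xi(q)$ at $q=q_{\omega\omega'}$. Define

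$$\varphi(s)=\frac1N\mathbb E\log\sum_{\omega,S}v_\omega\exp\Big(\beta\sqrt s\,\big(H_N(wS)+\sqrt NY(\omega)\big)+\beta\sqrt{1-s}\sum_iB_i(\omega)w_iS_i+g\Big).$$

Here $g$ is the independent perturbation of [19, Theorem 1], evaluated at $wS/\sqrt{Nr_N}$. For each $\eta>0$, that theorem provides a conditionally centered Gaussian field on the unit sphere, with variance bounded independently of $N$, with the following property. After any probability measure is tilted by $e^g$, two replicas have scalar product at most $-\eta$ with mean probability at most $\eta$.

Let $\Delta(R,q)=\xi(R)-\xi(q)-\xi'(q)(R-q)$, which is nonnegative for $R,q\ge0$. Gaussian integration by parts gives

$$\varphi'(s)=\frac{\beta^2}2\Big(\Delta(r_N,1)-\mathbb E\langle\Delta(R,q_{\omega\omega'})\rangle_s\Big)\le O(\eta)+o(1),$$

where $\langle\cdot\rangle_s$ is the two-replica Gibbs average. The perturbation changes $\varphi$ by $O(1/N)$. Up to this error, the cascade recursion gives

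$$\varphi(0)=\frac\beta N\sum_iw_i\phi_{w_i}(0,0),\qquad\varphi(1)=\frac1N\mathbb E\log\sum_Se^{\beta H_N(wS)}+\frac\beta2\int_0^\tau\gamma\psi\,dt.$$

The law of large numbers applies because $0\le w\phi_w(0,0)\le\beta^{-1}\log2+\beta\tau w^2/2$. Letting $N\to\infty$ and then $\eta\to0$, we get

$$\limsup_NN^{-1}\,\mathbb E\max_SH_N(wS)\le\mathcal P_\beta(\mu)$$

for almost every sequence of weights. The conditional variance of $N^{-1}\max_SH_N(wS)$ is at most $\xi(r_N)/N$, and (5) follows.

### A2. Monotonicity in the weight

By continuity we may assume that $\gamma$ is a step function. Let $w<\tilde w$, with magnetizations $u$ and $\tilde u$. Differentiating (3) shows that $v=\tilde u-u$ satisfies, for $x\ge0$,

$$v_t+\tfrac12v_{xx}+\tilde w\gamma\tilde u\,v_x+\tilde w\gamma u_x\,v=-(\tilde w-w)\gamma uu_x\le0.$$

The function $v$ and the coefficients are bounded, $v(t,0)=0$, and $v(\tau,x)\ge0$. The maximum principle gives $\tilde u\ge u\ge0$ for $x\ge0$.

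The processes $|X|$ and $|\tilde X|$ are reflected diffusions started at zero, with Lipschitz drifts $w\gamma u\le\tilde w\gamma\tilde u$. Driving them by the same Brownian motion gives $|X_t|\le|\tilde X_t|$. Hence $u(t,|X_t|)\le\tilde u(t,|\tilde X_t|)$, which proves (12).

### A3. The curvature inequality

We prove (16). Define

$$y=z-mu,\qquad n=V_x+y,\qquad j=z^2+a,\qquad K_0=n^2-V_{xx},$$

$$K=K_0+j,\qquad\Phi=2z^2-a,\qquad\Psi=zn+z^2-Q.$$

Then $\sigma=n+3z$, $2Q=j-h$ and $2\Psi=h+2zn+z^2-a$. The derivatives are

$$y_x=Q,\qquad z_x=Q+a,\qquad a_x=-2za,\qquad j_x=2zQ,\qquad\Phi_x=4zQ+6za.$$

**The covariance identity.** This step rederives [1, (1.15)]. With $g=4z^3-11az-\Phi n$, expansion gives

$$\Phi K+2h\Psi=4(z_x-2z^2)^2-48az^2+6a^2+g_x-g\sigma.$$

By (13) and (14), $G''/G=\langle\Phi K+2h\Psi\rangle$. Applying (14) to $z$ and $n$ gives

$$\langle\Psi\rangle=-f,\qquad\langle K\rangle-2\langle h\rangle=4f+2\langle Q\rangle.$$

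Since $\langle\Phi\rangle=f$, we obtain

$$\frac{G''}G=\operatorname{Cov}(\Phi,K)+2\operatorname{Cov}(h,\Psi)+2f\langle Q\rangle+4f^2,\tag{26}$$

where covariances refer to $\langle\cdot\rangle$.

**A second identity.** By (14), $\langle g\Theta_x\rangle=\operatorname{Cov}(\Theta,g\sigma-g_x)$ and $\langle Q\rangle=\langle y\sigma\rangle$. We apply the first relation to both terms of

$$Qy\sigma=\tfrac12(n-3z)(y^2)_x+3y\,j_x.$$

For $g=n-3z$ we have $g\sigma-g_x=K_0-9z^2+3a+j-h$. For $g=y$ we have $g\sigma-g_x=y\sigma-\frac12(j-h)$. Subtracting $\operatorname{Cov}(Q,y\sigma)$ from $\langle Qy\sigma\rangle$ yields

$$\langle Q\rangle^2=\tfrac12\operatorname{Cov}(y^2,K_0-9z^2+3a+j-h)+\operatorname{Cov}\big(j,\tfrac52y\sigma-\tfrac32j\big)+\tfrac12\operatorname{Cov}(h,y\sigma+3j).\tag{27}$$

**Comparison of the two identities.** For even functions write $\Theta_1\preceq\Theta_2$ if $\Theta_2-\Theta_1$ is nondecreasing on $[0,\infty)$. Chebyshev's inequality then gives $\operatorname{Cov}(\Theta,\Theta_1)\le\operatorname{Cov}(\Theta,\Theta_2)$ whenever $0\preceq\Theta$.

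By (7), the functions $y$, $mu$ and $V_x$ are nonnegative and nondecreasing on $[0,\infty)$. The functions $h$, $-a$ and $-V_{xx}$ are nondecreasing there. Consequently

$$0\preceq y^2\preceq j\preceq z^2\preceq\tfrac12\Phi,\qquad0\preceq yn\preceq n^2\preceq K_0,\qquad yn\preceq zn,\qquad yz\preceq zn.$$

Recall that $y\sigma=yn+3yz$. The first term of (27) is at most $\frac12\operatorname{Cov}(y^2,K_0-8j)$. So the first two terms together are at most

$$3\operatorname{Cov}(j,K_0)+\operatorname{Cov}\big(j,\tfrac{15}2yz-\tfrac32j-4y^2\big).$$

For $x\ge0$,

$$\big(\tfrac{15}2yz-\tfrac32j-4y^2\big)_x=\tfrac92zQ-\tfrac12yQ+\tfrac{15}2ya\le\tfrac32\Phi_x.$$

These two terms are therefore bounded by $\frac32\operatorname{Cov}(\Phi,K_0)+\frac32\operatorname{Cov}(\Phi,j)=\frac32\operatorname{Cov}(\Phi,K)$. For the last term of (27) we use $y\sigma+3j\preceq4zn+3z^2\preceq6\Psi$. Altogether,

$$\langle Q\rangle^2\le\tfrac32\big(\operatorname{Cov}(\Phi,K)+2\operatorname{Cov}(h,\Psi)\big).$$

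Substitution in (26) gives the first inequality in (16). The second holds because the quadratic form has negative discriminant.
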